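\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cond}{cond}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Policy Evaluation with Fewer Gradient Evaluations\\ than Accelerated SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch policy evaluation with linear features amounts to solving a nonsymmetric system $A\theta=b$, where $A$ averages $n$ transitions. Let the features be bounded and let $\kappa$ bound $\norm{A^{-1}}$. When nothing else is known about $A$, the worst-case guarantees for SVRG and its batched variants are at best of order $n+\kappa^2$ gradient evaluations, and accelerated variance reduction lowers this to $n+\sqrt n\,\kappa$. We show that $n+(n\kappa)^{2/3}$ evaluations are enough, up to logarithmic factors. Our method turns one pass of implicit stochastic steps into a preconditioner for conjugate gradient. It needs only that $A$ be nonsingular, so it covers off-policy data, and in exact arithmetic it stores a constant number of vectors and a list of indices. As a complement, when the transitions form a trajectory, we improve the best known first-order bound from $n+\kappa$ to $n+\sqrt{n\kappa}$.
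\end{abstract}

\section{Introduction}

A reinforcement learning agent has to know how good its current policy is before it can improve it. With $d$ linear features and a dataset of $n$ transitions, the usual estimate of the value function is the least squares temporal difference (LSTD) solution \citep{lstd}. Building the LSTD matrix takes $d^2$ operations per transition. For large $d$ one therefore prefers iterative methods whose steps take $\OO(d)$ operations, and the question becomes how many steps are needed.

\citet{du} gave a linearly convergent answer by applying SVRG \citep{svrg} to a saddle-point form of the problem. \citet{peng} showed that the full gradients in this method can be replaced by mini-batch estimates, which saves work when $n$ is large and the required accuracy is low. Their main theorem assumes only nonsingularity. Its cost, however, is at least quadratic in a condition number, and batching does not help once that term dominates. Accelerated methods for saddle-point problems reduce it to $\sqrt n$ times the condition number \citep{am,luyang,cai}. For general finite sums this is optimal in the standard oracle models \citep{han}.

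Policy evaluation has more structure than a general finite sum, since every transition contributes a matrix of rank one. We use this to go below the accelerated rate. For features of norm at most one, $\kappa\ge\norm{A^{-1}}$, and up to logarithms, our results are the following.
\begin{enumerate}
\item Under the assumption of \citet{peng}, $n+(n\kappa)^{2/3}$ gradient evaluations suffice (Theorem~\ref{thm:main}, our main result). For $\kappa=n$ this is $n^{4/3}$. The worst-case bounds are $n^{3/2}$ for accelerated methods and at least $n^2$ for SVRG and its batched variants.
\item The saving from batching is retained. Corollary~\ref{cor:main} is no larger than the bound of \citet{peng} on any dataset, term by term and up to absolute constants.
\item When the data form a trajectory, $n+\sqrt{n\kappa}$ steps suffice (Theorem~\ref{thm:traj}), which improves on \citet{mustafin}. This rate is tight for methods with data-independent coefficients (Proposition~\ref{prop:lower}).
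\end{enumerate}

\section{BACKGROUND}

Fix a policy $\pi$ in a Markov decision process with discount factor $\gamma\in[0,1)$. Its value $V^\pi(s)$ is the expected discounted reward collected from state $s$. We approximate it by $\theta^\top\phi(s)$ for a given feature map $\phi$ with values in $\mathbb R^d$. The dataset is a list of triples $(\phi_t,r_t,\phi'_t)$, $t\in[n]$, holding the features of a state, the reward, and the features of the next state. The list is fixed and arbitrary. Expectations refer only to the randomness of the algorithms.

\section{OBJECTIVE FUNCTIONS}

Put $\psi_t=\phi_t-\gamma\phi_t'$ and
\[
A_t=\phi_t\psi_t^\top,\qquad b_t=r_t\phi_t,\qquad C_t=\phi_t\phi_t^\top .
\]
A symbol without the index $t$ denotes the average over the dataset. The empirical mean squared projected Bellman error is $\frac12\norm{A\theta-b}^2_{C^{-1}}$ \citep{gtd2}. When $A$ is nonsingular, its minimizer is the LSTD solution $\ts=A^{-1}b$.

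\paragraph{Finite sum structure:} \citet{du} and \citet{peng} solve $\min_\theta\max_\omega\langle b-A\theta,\omega\rangle-\frac12\norm{\omega}_C^2$. The saddle point $z^\star=(\ts,0)$ does not move if the last term is dropped. It is therefore the solution of $Jz=f$, where
\[
J_t=\begin{pmatrix}0&-A_t^\top\\ A_t&0\end{pmatrix},\qquad f_t=\begin{pmatrix}0\\ b_t\end{pmatrix}.
\]
Each $J_t$ is skew-symmetric and has rank at most two.

\paragraph{Cost:} One unit of cost is $\OO(d)$ arithmetic operations, which is the price of a gradient evaluation or of a product $J_tz$. As in the works above, arithmetic is exact. All methods start from $0$. To start from $\theta_0$ instead, replace $r_t$ by $r_t-\psi_t^\top\theta_0$. We let $D\ge\norm{\ts}$ and $0<\epsilon\le D^2$, and we ask for $\EX\norm{\theta-\ts}^2\le\epsilon$.

\section{EXISTING OPTIMIZATION ALGORITHMS}

\paragraph{SVRG and SCSG:} Let $\beta=8\lambda_{\max}(A^\top C^{-1}A)/\lambda_{\min}(C)$ and
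\[
G_t=\begin{pmatrix}0&-\sqrt\beta A_t^\top\\ \sqrt\beta A_t&\beta C_t\end{pmatrix},\qquad
L_G^2=\Big\lVert\frac1n\sum_tG_t^\top G_t\Big\rVert,\qquad
\mathcal H=\frac1n\sum_t\norm{G_tz^\star-\sqrt\beta f_t}^2 .
\]
The average $G$ has positive eigenvalues and is diagonalized by a matrix $Q$ \citep{du}. \citet[Theorem 2 and Corollary 2]{peng} adapt SCSG \citep{scsg} to this problem and bound its cost by
\begin{equation}\label{eq:peng}
\OO\Big(\Big(\min\Big\{n,\frac{\mathcal V}{\epsilon}\Big\}+\mathcal K\Big)\log\frac{\cond(Q)^2D^2}{\epsilon}\Big),\qquad
\mathcal V=\frac{\cond(Q)^2\mathcal H}{\lambda_{\min}(G)^2},\quad
\mathcal K=\frac{\cond(Q)^2L_G^2}{\lambda_{\min}(G)^2}.
\end{equation}

\paragraph{Accelerated variance reduction:} Let $L^2=\norm{\frac1n\sum_tJ_t^\top J_t}$. The variance-reduced extragradient method of \citet{am}, with restarts, solves $Jz=f$ at cost $\tilde\OO(n+\sqrt nL\norm{A^{-1}})$ \citep[Theorem 2 and Remark 2]{luyang}. Restarting the Halpern iteration of \citet{cai} gives the same bound.

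\paragraph{TD-SVRG:} Suppose the data form a trajectory, the features have norm at most one, and $\lambda_A=\lambda_{\min}(\frac{A+A^\top}2)>0$. Then \citet{mustafin} obtain cost $\tilde\OO(n+\lambda_A^{-1}+n^{-1}\lambda_A^{-2})$. The last term is absent if the trajectory ends where it began. Note that $\norm{A^{-1}}\le\lambda_A^{-1}$.

\section{PROPOSED METHODS}

\subsection{Sweep-Preconditioned Conjugate Gradient for Policy Evaluation}

Accelerated methods can be viewed as using one pass of stochastic steps to approximate $(\lambda I+J)^{-1}$, and then repeating this about $\lambda\kappa$ times. They take $\lambda\gtrsim L/\sqrt n$ so that the sampling noise is small in every direction. We take a much smaller $\lambda$ and accept a large error in a few directions.

Algorithm~\ref{alg:cg} has three ingredients. Its stochastic steps are implicit, so they are stable for every step size. Its indices are drawn only once, so the bad directions stay the same throughout the run. Finally, the second term of $W$ ensures that a bad direction can only produce an eigenvalue that is too \emph{large}. Conjugate gradient removes such an eigenvalue with one extra iteration, which is not true of an eigenvalue that is too small. The bad directions are never computed.

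\begin{algorithm}[H]
\caption{Sweep-preconditioned conjugate gradient for PE}\label{alg:cg}
\textbf{Input}: $\lambda,\eta,q,\kappa,\epsilon$
\begin{algorithmic}[1]
\STATE Draw $t_1,\dots,t_n$ independently and uniformly from $[n]$.
\STATE Define the \emph{sweep} $R_0v=\frac1n\sum_{j=1}^nx_j$, where $x_0=0$ and $x_j=x_{j-1}-\eta\big((\lambda I+J_{t_j})x_j-v\big)$.
\STATE Define the following linear maps, without forming their matrices:
\[
E_0=I-(\lambda I+J)R_0,\qquad R=R_0\sum_{i=0}^{q-1}E_0^i,\qquad E=E_0^q,\qquad W=R^\top R+\lambda^{-2}E^\top E .
\]
\STATE Run conjugate gradient on $J^\top Jz=J^\top f$ from $z=0$, preconditioned by multiplication with $W$, until $\norm{Jz-f}\le\sqrt\epsilon/\kappa$.
\STATE \textbf{return} the first block $\theta$ of $z$.
\end{algorithmic}
\end{algorithm}

An implicit step takes two products with $J_t$. Indeed $J_t^3=-\norm{\phi_t}^2\norm{\psi_t}^2J_t$, so for real $a$
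\begin{equation}\label{eq:implicit}
(I+aJ_t)^{-1}=I-\frac{aJ_t-a^2J_t^2}{1+a^2\norm{\phi_t}^2\norm{\psi_t}^2}.
\end{equation}

\subsection{Frequency-Domain SAGA for Policy Evaluation}\label{sec:fourier}

Our second method exploits the order of the data. Assume $\norm{\phi_t},\norm{\phi_t'}\le1$ and read indices modulo $n$. Call $t$ a \emph{break} if $\phi_t'\ne\phi_{t+1}$, and let $B$ be the number of breaks. A single trajectory has $B\le1$. Any number of complete episodes gives $B=0$ once each terminal state is listed as a transition with $\phi_t=0$. Doing so leaves $\ts$ unchanged and at most doubles $n$ and $\norm{A^{-1}}$.

Write $A=A_0+UV^\top$ with $A_0=\frac1n\sum_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top$. For each break $t$, the matrices $U$ and $V$ have columns $\gamma\phi_t/\sqrt n$ and $(\phi_{t+1}-\phi_t')/\sqrt n$. Thus $\norm U\le1$ and $\norm V\le2$. Let $\zeta=e^{2\pi\mathrm i/n}$ and $a_k=\frac1n\sum_t\zeta^{kt}\phi_t$. Fourier inversion and Parseval's identity give
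\[
A_0=\sum_{k=1}^n(1-\gamma\zeta^k)\,a_ka_k^*,\qquad\sum_k\norm{a_k}^2\le1 .
\]
Split the $k$-th term into $\lceil n\norm{a_k}^2\rceil$ equal parts, and add null terms until there are $N=2n$. This yields
\begin{equation}\label{eq:fourier}
A_0=\frac1N\sum_{j=1}^Nm_jc_jc_j^*,\qquad\norm{c_j}^2\le2,\qquad0<|m_j|^2\le2\re m_j .
\end{equation}
Here each $m_j$ is one of the numbers $1-\gamma\zeta^k$, so that $2\re m_j-|m_j|^2=1-\gamma^2$. Every term of \eqref{eq:fourier} is therefore cocoercive, whereas a single $A_t$ need not even be monotone. Algorithm~\ref{alg:saga} samples these terms in place of the transitions.

\begin{algorithm}[H]
\caption{Frequency-domain SAGA for PE}\label{alg:saga}
\textbf{Input}: $\lambda,\eta,\tau,\delta,M$. If $B>d$, solve $A\theta=b$ directly instead.
\begin{algorithmic}[1]
\STATE Compute \eqref{eq:fourier} by the fast Fourier transform.
\STATE Use Lemma~\ref{lem:wood} to compute $\hat K$ within distance $\delta$ of $K=(\lambda I+A_0)^{-1}-(\lambda I+A)^{-1}$.
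\STATE Set $\theta_0=x=0$ and $y=0\in\mathbb C^N$. Keep $\mu=\frac1N\sum_jy_jc_j$ up to date.
\FOR{$i=0$ to $M-1$}
\STATE $h=b+\lambda\theta_i$
\FOR{$\lceil27\tau\rceil$ steps}
\STATE Draw $j$ uniformly from $[N]$. Set $\tilde x=x-\eta(\lambda x+\mu-h)$ and $s=(m_jc_j^*\tilde x-y_j)/(1+2\eta m_j)$.
\STATE $y_j\leftarrow y_j+s$ and $x\leftarrow\tilde x-\eta sc_j$
\ENDFOR
\STATE $\theta_{i+1}=x-\hat Kh$
\ENDFOR
\STATE \textbf{return} $\theta_M$ (taking its real part can only reduce the error).
\end{algorithmic}
\end{algorithm}

\section{CONVERGENCE ANALYSIS}

\subsection{Notations and Preliminary}

\begin{assumption}\label{as}
$A$ is nonsingular, and $\kappa\ge\norm{A^{-1}}$.
\end{assumption}

Nonsingularity of $A$ implies $C\succ0$ and $d\le n$, so this is the assumption of \citet{peng}. Write $\norm\cdot_p$ for the Schatten $p$-norm of a matrix and $\norm\cdot$ for its spectral norm. Define
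\[
\Sigma=\frac1n\sum_tJ_t^\top J_t=\frac1n\sum_tJ_tJ_t^\top,\qquad L_p^2=\norm\Sigma_p,\qquad\sigma^2=\frac1n\sum_t\norm{A_t\ts-b_t}^2 .
\]
Since $J^\top J\preceq\Sigma$, we have $1/\kappa\le\norm J\le L\le L_p\le(2d)^{1/(2p)}L$. The case $p=1$ matters most. Because $A_t$ has rank one,
\[
L_1^2=\frac2n\sum_t\norm{\phi_t}^2\norm{\psi_t}^2 .
\]
This can be computed in one pass. It is at most $8$ for features of norm at most one, in every dimension. Finally, put $\alpha_1=1$ and $\alpha_p=4c_{\rm B}p$ for $p>1$, where $c_{\rm B}$ is the absolute constant of Lemma~\ref{lem:burk}.

\subsection{Convergence of Sweep-Preconditioned Conjugate Gradient}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, fix $p\in[1,\infty)$, and set
\[
\nu=\max\Big\{1,\Big(\frac{6\alpha_pL_p\kappa}{\sqrt n}\Big)^{\frac{2p}{2p+1}}\Big\},\qquad\lambda=\frac\nu\kappa,\qquad\eta=\frac6{n\lambda},\qquad q=\lceil\log_2(2L_p\kappa)\rceil .
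\]
The output of Algorithm~\ref{alg:cg} always satisfies $\norm{\theta-\ts}^2\le\epsilon$. Besides the data, the algorithm stores $\OO(d)$ numbers and $n$ indices. Its expected cost is $\OO(nq\min\{\nu\Lambda_p,d\})$, where $\Lambda_p=\log(2L_p\kappa D/\sqrt\epsilon)$ and the constant is absolute. In particular, for $p=1$ the expected cost is
\[
\OO\Big(\big(n+(nL_1\kappa)^{2/3}\big)\Lambda_1^2\Big).
\]
\end{theorem}

\textit{Proof sketch:} Take $p=1$. The iterates of the sweep, seen as matrices acting on $v$, have spectral norm at most $1/\lambda$ for every draw of the indices. The noise in $E_0$ is then a martingale with expected squared \emph{Frobenius} norm at most $L_1^2/(n\lambda^2)$. The bias obeys a similar bound in nuclear norm. Hence $E_0$ has $\OO(L_1^2/(n\lambda^2))$ singular values above $1/2$ on average. Up to logarithms, conjugate gradient needs $L_1^2/(n\lambda^2)+\lambda\kappa$ iterations, and our $\lambda$ balances the two terms. The full proof is in Appendix~\ref{app:main}.

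\medskip
The choice $p=\lceil\log(2d)\rceil$ gives $\tilde\OO(n+\sqrt nL\kappa)$. So Theorem~\ref{thm:main} is never worse than the accelerated bound by more than logarithmic factors. It is polynomially better when $L_1=\OO(L)$ and $L\kappa$ is polynomially larger than $\sqrt n$: the number of passes falls from $L\kappa/\sqrt n$ to its power $2/3$. The condition $L_1=\OO(L)$ holds whenever the features share a direction, such as a constant coordinate of fixed relative size. Indeed, if $|e^\top\phi_t|\ge c\norm{\phi_t}$ for a unit vector $e$ and all $t$, then $L^2\ge\frac1n\sum_t\norm{A_t^\top e}^2\ge c^2L_1^2/2$.

When $n$ is very large, even one pass is wasteful, and restarted stochastic steps are preferable. Choosing the cheaper option gives a bound of the same shape as \eqref{eq:peng}.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{as} hold and put $\Lambda_0=\log(2D^2/\epsilon)$. One can achieve $\EX\norm{\theta-\ts}^2\le\epsilon$ at expected cost
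\[
\OO\Big(\min\Big\{n\Lambda_0,\ \frac{\kappa^2\sigma^2}\epsilon\Big\}+\min\Big\{L^2\kappa^2\Lambda_0,\ (nL_1\kappa)^{2/3}\Lambda_1^2\Big\}\Big).
\]
For $\kappa=\norm{A^{-1}}$, every dataset satisfies $\kappa^2\sigma^2\le\mathcal V$ and $L^2\kappa^2\le\mathcal K$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. As in \eqref{eq:peng}, the parameters are set using the quantities in the bound.

\subsection{Convergence of Frequency-Domain SAGA}

On a trajectory, TD-SVRG can be faster than Theorem~\ref{thm:main}. The next theorem improves that case too.

\begin{theorem}\label{thm:traj}
Let Assumption~\ref{as} hold with $\kappa\ge1$, and let all features have norm at most one. Set
\[
\lambda=\min\Big\{\frac1{48\kappa},\frac1N\Big\},\quad\eta=\frac1{\sqrt{N\lambda}},\quad\tau=\sqrt{\frac N\lambda},\quad\delta=\frac{\sqrt\epsilon}{24D},\quad M=\Big\lceil\log_2\frac{2D}{\lambda\sqrt\epsilon}\Big\rceil .
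\]
Algorithm~\ref{alg:saga} achieves $\EX\norm{\theta_M-\ts}^2\le\epsilon$ at expected cost
\[
\OO\big((1+B)(n+\sqrt{n\kappa})\log(2n\kappa D/\sqrt\epsilon)\big),
\]
including the Fourier transform. The constant does not depend on $\gamma$.
\end{theorem}

See Appendix~\ref{app:traj}. Unlike Algorithm~\ref{alg:cg}, this method keeps a transformed copy of the features.

To state a converse, we call a method \emph{oblivious}, in the spirit of \citet{arjevani}, if it computes
\[
g_j=\Big(\sum_tw_{jt}\phi_t\Big)\Big(\sum_tw'_{jt}\phi_t^\top z_j+\sum_tw''_{jt}r_t\Big),\qquad j=1,\dots,T,
\]
where $z_j$ is a linear combination of $g_1,\dots,g_{j-1}$, and returns a linear combination of the $g_j$. The number $T$ and all the complex coefficients may be random and may depend on $(n,d,\gamma,\kappa,D,\epsilon)$, but not on the data. SVRG, SCSG, TD-SVRG and extragradient have this form when their parameters are set from these quantities.

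\begin{proposition}\label{prop:lower}
Let $n=2d$, $\kappa\ge4n$ and $\gamma\in[0,1)$. There is a family of datasets with $B=0$ that satisfy the hypotheses of Theorem~\ref{thm:traj}, such that any oblivious method with $\EX\norm{\theta-\ts}^2\le\epsilon$ on the whole family has
\[
\EX T\ge\tfrac1{12}\sqrt{n\kappa}\,\log(D^2/\epsilon).
\]
Algorithm~\ref{alg:saga} is oblivious on this family.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Table~\ref{tab} collects the bounds. Its entry for plain conjugate gradient follows from $\norm A_1\le2$, which leaves at most $k$ singular values above $2/k$. Theorem~\ref{thm:main} improves on $n\sqrt\kappa$ for $\kappa<n^2$, and for larger $\kappa$ it matches the entry $nd$.

\begin{table}[tbh]
\caption{Costs in units of $\OO(d)$ operations, without logarithmic factors, for features of norm at most one. Here $\kappa=\norm{A^{-1}}$, $L\le2$, $\mathcal K\ge L^2\kappa^2$, $\mathcal V\ge\kappa^2\sigma^2$ and $\lambda_A^{-1}\ge\kappa$.}\label{tab}
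\centering
\begin{tabular}{lll}
\hline
Data & Algorithm & Cost\\
\hline
Arbitrary & SVRG, SAGA \citep{du} & $n+\mathcal K$\\
 & SCSG \citep{peng} & $\min\{n,\mathcal V/\epsilon\}+\mathcal K$\\
 & Restarted extragradient \citep{luyang} & $n+\sqrt nL\kappa$\\
 & Conjugate gradient on $A^\top A$ & $n\min\{\sqrt\kappa,d\}$\\
 & \textbf{Theorem~\ref{thm:main}} & $n+\min\{(n\kappa)^{2/3},\sqrt nL\kappa,nd\}$\\
 & \textbf{Corollary~\ref{cor:main}} & $\min\{n,\kappa^2\sigma^2/\epsilon\}+\min\{L^2\kappa^2,(n\kappa)^{2/3}\}$\\
\hline
Trajectory & TD-SVRG \citep{mustafin} & $n+\lambda_A^{-1}+n^{-1}\lambda_A^{-2}$\\
 & \textbf{Theorem~\ref{thm:traj}} & $n+\sqrt{n\kappa}$\\
\hline
\end{tabular}
\end{table}

\section{RELATED WORKS}

The rate $n+\sqrt nL\kappa$ goes back to \citet{bach} for strongly monotone problems. \citet{carmon}, \citet{am}, \citet{luyang} and \citet{cai} obtain the same $\sqrt n$ gain without strong monotonicity. To our knowledge it was the best bound for a variance-reduced method under Assumption~\ref{as} alone. The lower bounds of \citet{han} and \citet{luyang} do not conflict with Theorem~\ref{thm:main}, because they constrain $L$ and not $L_1$.

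Several ingredients of Algorithm~\ref{alg:cg} are classical. Implicit incremental steps are studied by \citet{bertsekas}. \citet{bjorck} accelerate sweeps of row projections by conjugate gradient, and \citet{axelsson} analyze conjugate gradient with outlying eigenvalues. Closest in spirit are \citet{gonen} and \citet{musco}, who speed up SVRG for least squares by explicitly computing and deflating the top singular directions. \citet{kos} exploit a similar trade-off between rank and spectral norm to obtain the exponent $2/3$ for matrix games, counting full matrix-vector products. What is new here is the count of the directions in which a stochastic sweep with a large step fails (Lemma~\ref{lem:sweep}), and a preconditioner that absorbs these directions without finding them (Lemma~\ref{lem:prec}).

Regression in the frequency domain is an old idea in time series analysis \citep{hannan}. The inner step of Algorithm~\ref{alg:saga} and its potential function are complex-weighted versions of those of Point-SAGA \citep{defazio} and of primal-dual coordinate methods \citep{spdc,purecd}. \citet{giselsson} shows that cocoercivity is enough for a square-root rate in Douglas--Rachford splitting. \citet{llp} prove a lower bound linear in $1/(1-\gamma)$ for methods whose iterates stay in the span of past temporal differences. Algorithm~\ref{alg:saga} is outside that class. The same paper gives sharper statistical terms than $\kappa^2\sigma^2/\epsilon$ for on-policy sampling. We claim no novelty for that term, or for the standard restart argument of Appendix~\ref{app:cor}.

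\section{CONCLUSION}

We have shown that batch policy evaluation can be done with polynomially fewer gradient evaluations than accelerated variance reduction guarantees, assuming only nonsingularity. The gain concerns ill-conditioned problems, which is where batching gives no saving. Two questions remain. We have no lower bound matching the exponent $2/3$, since Proposition~\ref{prop:lower} concerns only Theorem~\ref{thm:traj} and only oblivious methods. Also, our results are theoretical and assume exact arithmetic. Conjugate gradient with large outliers is sensitive to rounding, so an implementation may need reorthogonalization, and hence more memory, as well as extra precision. We have not analyzed or tested this.

\appendix

\section{PROOF OF THEOREM \ref{thm:main}}\label{app:main}

The following noncommutative Burkholder inequality is used only for $p>1$. For a random matrix $X$, write $\norm X_{(s)}=(\EX\norm X_s^s)^{1/s}$.

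\begin{lemma}[\citealp{jx}; order of the constant from \citealp{rand}]\label{lem:burk}
There is an absolute constant $c_{\rm B}\ge1$ such that, for every $s\ge2$ and every finite sequence of square matrix martingale differences $\Xi_j$,
\[
\Big\lVert\sum_j\Xi_j\Big\rVert_{(s)}\le c_{\rm B}\,s\max\Big\{\Big\lVert\sum_j\EX_{j-1}\Xi_j\Xi_j^\top\Big\rVert_{(s/2)}^{1/2},\ \Big\lVert\sum_j\EX_{j-1}\Xi_j^\top\Xi_j\Big\rVert_{(s/2)}^{1/2},\ \Big(\sum_j\norm{\Xi_j}_{(s)}^s\Big)^{1/s}\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:sweep}
Let $\lambda>0$ and $\eta=6/(n\lambda)$. Then $E_0=E'+E''$, where $\norm{E'}\le1/2$ and the rank $k$ of $E''$ satisfies
\[
\EX k\le2\Big(\frac{6\alpha_pL_p}{\sqrt n\,\lambda}\Big)^{2p}.
\]
\end{lemma}

\begin{proof}
Let $\eta'=\eta/(1+\eta\lambda)$ and $S_t=(I+\eta'J_t)^{-1}$. The matrix $S_t$ commutes with $J_t$, and $\norm{S_t}\le1$ because $J_t$ is skew-symmetric. The iterates of the sweep are $x_j=X_jv$, where
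\[
X_0=0,\qquad Y_j=\frac{X_{j-1}+\eta I}{1+\eta\lambda},\qquad X_j=S_{t_j}Y_j .
\]
The matrix $Y_j$ depends only on $t_1,\dots,t_{j-1}$. By induction, $\norm{X_j}\le\norm{Y_j}\le1/\lambda$.

Put $H_t=(J_t-J)S_t$, let $H$ be its average, and let $\tilde H_t=H_t-H$. Summing the identity $X_j-X_{j-1}=\eta\big(I-(\lambda I+J_{t_j})X_j\big)$ over $j$ gives
\begin{equation}\label{eq:split}
E_0=\frac{X_n}{\eta n}+\frac1n\sum_j(J_{t_j}-J)X_j
=\frac{X_n}{\eta n}+H\bar Y+\sum_j\Xi_j,
\end{equation}
where $\bar Y=\frac1n\sum_jY_j$ and $\Xi_j=\frac1n\tilde H_{t_j}Y_j$. The first term has spectral norm at most $1/(\eta n\lambda)=1/6$.

\emph{The bias.} Since $S_t=I-\eta'S_tJ_t$ and $J_t-J$ has average zero,
\[
H=-\frac{\eta'}n\sum_t(J_t-J)S_tJ_t=-\eta'\,\mathsf R\,\mathrm{diag}(S_1,\dots,S_n)\,\mathsf C .
\]
Here $\mathsf R$ is the block row of the matrices $(J_t-J)/\sqrt n$, and $\mathsf C$ is the block column of the matrices $J_t/\sqrt n$. We have $\mathsf R\mathsf R^\top=\Sigma-JJ^\top\preceq\Sigma$ and $\mathsf C^\top\mathsf C=\Sigma$. H\"older's inequality gives $\norm H_p\le\eta\norm{\mathsf R}_{2p}\norm{\mathsf C}_{2p}\le\eta L_p^2$. Hence
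\begin{equation}\label{eq:bias}
\norm{H\bar Y}_p\le\frac{6L_p^2}{n\lambda^2}.
\end{equation}

\emph{The noise.} The $\Xi_j$ are martingale differences. Centering reduces second moments, and $H_t=S_tJ_t-JS_t$. Therefore
\[
\frac1n\sum_t\tilde H_t\tilde H_t^\top\preceq\mathsf R\mathsf R^\top\preceq\Sigma,\qquad
\frac1n\sum_t\tilde H_t^\top\tilde H_t\preceq2\Sigma+\frac2n\sum_tS_t^\top J^\top JS_t .
\]
The last matrix has Schatten $p$-norm at most $4L_p^2$. Using $\norm{Y_j}\le1/\lambda$, and the triangle inequality for the second bound, we get for every draw of the indices
\[
\sum_j\EX_{j-1}\Xi_j\Xi_j^\top\preceq\frac\Sigma{n\lambda^2},\qquad
\Big\lVert\sum_j\EX_{j-1}\Xi_j^\top\Xi_j\Big\rVert_p\le\frac{4L_p^2}{n\lambda^2}.
\]
Positive semidefinite matrices satisfy $\sum_t\tr M_t^p\le\tr(\sum_tM_t)^p$ for $p\ge1$ \citep{mccarthy}. Thus
\[
\sum_j\EX\norm{\Xi_j}_{2p}^{2p}\le(n\lambda)^{-2p}\sum_t\tr(\tilde H_t\tilde H_t^\top)^p\le(n\lambda)^{-2p}\tr(n\Sigma)^p=\Big(\frac{L_p}{\sqrt n\,\lambda}\Big)^{2p}.
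\]
It follows that
\begin{equation}\label{eq:noise}
\Big\lVert\sum_j\Xi_j\Big\rVert_{(2p)}\le\frac{\alpha_pL_p}{\sqrt n\,\lambda}.
\end{equation}
For $p=1$ this is the orthogonality of martingale differences in the Frobenius inner product. For $p>1$ it is Lemma~\ref{lem:burk} with $s=2p$.

\emph{Counting.} A matrix $X$ has at most $(6\norm X_s)^s$ singular values above $1/6$. Split the singular value decompositions of $H\bar Y$ and of $\sum_j\Xi_j$ at $1/6$, and let $E''$ be the sum of the two large parts. By \eqref{eq:split}, $\norm{E_0-E''}\le3/6$. By \eqref{eq:bias} and \eqref{eq:noise},
\[
\EX k\le\Big(\frac{36L_p^2}{n\lambda^2}\Big)^p+\Big(\frac{6\alpha_pL_p}{\sqrt n\,\lambda}\Big)^{2p}.
\]
The claim follows because $\alpha_p\ge1$.
\end{proof}

\begin{lemma}\label{lem:prec}
With the parameters of Theorem~\ref{thm:main}, $W$ is positive definite for every draw of the indices. All eigenvalues of $JWJ^\top$ are at least $1/(4\nu^2)$, and at most $qk$ of them exceed $3$.
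\end{lemma}

\begin{proof}
Let $P=(\lambda I+J)^{-1}$, so that $\norm P\le1/\lambda$. We have $(\lambda I+J)R=(I-E_0)\sum_{i<q}E_0^i=I-E$, that is, $P=R+PE$. Since $x^\top Wx=\norm{Rx}^2+\lambda^{-2}\norm{Ex}^2$, this gives for every $x$
\begin{equation}\label{eq:sandwich}
\tfrac12\norm{Px}^2\le x^\top Wx\le2\norm{Px}^2+3\lambda^{-2}\norm{Ex}^2 .
\end{equation}
The matrix $J$ is normal, with eigenvalues $\pm\mathrm is$, where $s\ge1/\kappa$ ranges over the singular values of $A$. So the squared singular values of $PJ^\top$ are the numbers $s^2/(\lambda^2+s^2)$, which lie in $[1/(1+\nu^2),1]\subseteq[1/(2\nu^2),1]$. The left half of \eqref{eq:sandwich}, with $x=J^\top y$, proves positive definiteness and the lower bound.

For the upper bound, note that $E-(E')^q=\sum_{i<q}E_0^{q-1-i}E''(E')^i$ has rank at most $qk$. The vectors $y$ for which $J^\top y$ lies in its kernel form a subspace of codimension at most $qk$. On this subspace,
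\[
\lambda^{-1}\norm{EJ^\top y}\le\kappa\,2^{-q}L_p\norm y\le\tfrac12\norm y .
\]
There the right half of \eqref{eq:sandwich} gives $y^\top JWJ^\top y\le3\norm y^2$. The Courant--Fischer theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} At termination, $\norm{\theta-\ts}\le\norm{z-z^\star}\le\kappa\norm{Jz-f}\le\sqrt\epsilon$.

\emph{Number of iterations.} The $i$-th preconditioned conjugate gradient iterate minimizes $\norm{Jz-f}$ over the span of the vectors $(WJ^\top J)^aWJ^\top f$ with $0\le a<i$. Its residual norm is therefore the minimum of $\norm{\pi(JWJ^\top)f}$ over polynomials $\pi$ of degree at most $i$ with $\pi(0)=1$. In particular, the method stops within $2d$ iterations.

Choose $\pi$ as a product of two polynomials. The first is $\prod_\xi(1-x/\xi)$, taken over the eigenvalues $\xi>3$. It has degree at most $qk$, vanishes at those eigenvalues, and is bounded by $1$ on $[0,3]$. The second is the Chebyshev polynomial of degree $l$ for the interval $[1/(4\nu^2),3]$, normalized at $0$. On that interval it is bounded by $2\exp(-2l/\sqrt{12\nu^2})\le2e^{-l/(2\nu)}$. Since $\norm f\le L_pD$, Lemma~\ref{lem:prec} shows that the method stops within $qk+\lceil2\nu\Lambda_p\rceil$ iterations.

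Put $\chi=6\alpha_pL_p\kappa/\sqrt n$. Then $\chi^{2p}\le\nu^{2p+1}$, so Lemma~\ref{lem:sweep} gives $\EX k\le2(\chi/\nu)^{2p}\le2\nu$. As $q=\OO(\Lambda_p)$, the expected number of iterations is $\OO(\min\{\nu\Lambda_p,d\})$.

\emph{Cost of an iteration.} By \eqref{eq:implicit}, a product with $R_0$ costs $\OO(n)$ units and uses $\OO(1)$ vectors. With $\hat S_j=S_{t_j}/(1+\eta\lambda)$ we have $R_0=\frac\eta n\sum_{i\le j}\hat S_j\cdots\hat S_i$. Hence $R_0^\top$ is the sweep with the list of indices reversed and each $J_t$ replaced by $-J_t$. Products with $E_0$ and $E_0^\top$ thus cost $\OO(n)$. By Horner's rule, a product with $W$ costs $\OO(nq)$ and uses $\OO(1)$ vectors. An iteration of conjugate gradient needs one product with $W$, a constant number with $J$ and $J^\top$, and $\OO(1)$ vectors.
\end{proof}

\section{PROOF OF COROLLARY \ref{cor:main}}\label{app:cor}

\emph{One epoch.} In this appendix let $\lambda=1/(8\kappa)$ and $0<\eta\le\lambda/(64L^2)$. Given a center $c$, start from $x=c$ and take $\lceil4/(\eta\lambda)\rceil$ steps
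\[
x\leftarrow x-\eta\big(J_tx-f_t+\lambda(x-c)\big),
\]
each with a fresh uniform index $t$. The last iterate is the next center $c^+$. We condition on $c$.

Let $\Delta=c-z^\star$ and $x^\circ=(\lambda I+J)^{-1}(f+\lambda c)$. The vector $u=x^\circ-z^\star=\lambda(\lambda I+J)^{-1}\Delta$ has norm at most $\lambda\kappa\norm\Delta=\norm\Delta/8$. The error $e=x-x^\circ$ evolves as
\[
e^+=e-\eta(\lambda I+J_t)e-\eta\xi_t,\qquad\xi_t=(J_tz^\star-f_t)+(J_t-J)u .
\]
Here $\EX\xi_t=0$ and $\EX\norm{\xi_t}^2\le2\sigma^2+L^2\norm\Delta^2/32$. By skew-symmetry and $\lambda\le L$, we have $\EX\norm{(\lambda I+J_t)e}^2\le2L^2\norm e^2$ for fixed $e$. Therefore
\[
\EX\norm{e^+}^2\le(1-2\eta\lambda+4\eta^2L^2)\norm e^2+2\eta^2\EX\norm{\xi_t}^2\le(1-\eta\lambda)\norm e^2+2\eta^2\EX\norm{\xi_t}^2 .
\]
The initial error has norm at most $\frac98\norm\Delta$. Unrolling the recursion gives
\begin{equation}\label{eq:epoch}
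\EX\norm{c^+-z^\star}^2\le2\norm u^2+2\exp(-4)\tfrac{81}{64}\norm\Delta^2+\frac{4\eta}\lambda\EX\norm{\xi_t}^2\le\frac14\norm\Delta^2+\frac{8\eta\sigma^2}\lambda .
\end{equation}

\emph{(a) Without full gradients.} Run $M=\lceil\log_4(2D^2/\epsilon)\rceil$ epochs. In epoch $i$ use the step size
\[
\eta_i=\min\Big\{\frac\lambda{64L^2},\ \frac{2^{M-i}\lambda\epsilon}{32\sigma^2}\Big\}.
\]
By \eqref{eq:epoch}, the final mean squared error is at most $4^{-M}D^2+\sum_{i=1}^M2^{i-M}\epsilon/4\le\epsilon$. The cost is $\sum_i\lceil4/(\eta_i\lambda)\rceil=\OO(L^2\kappa^2\Lambda_0+\kappa^2\sigma^2/\epsilon)$.

\emph{(b) With full gradients.} In each epoch, replace $f_t$ by $f+(J_t-J)c$, which is the SVRG correction. Its average is still $f$, and \eqref{eq:epoch} holds with $\sigma^2$ replaced by $\EX\norm{(J_t-J)\Delta}^2\le L^2\norm\Delta^2$. With $\eta=\lambda/(64L^2)$, each epoch multiplies the mean squared error by at most $3/8$. The cost is $\OO((n+L^2\kappa^2)\Lambda_0)$.

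\emph{Combining.} If $L^2\kappa^2\Lambda_0\le(nL_1\kappa)^{2/3}\Lambda_1^2$, use the cheaper of (a) and (b). Otherwise, $\Lambda_0=\OO(\Lambda_1^2)$ and $L\le L_1$ imply $n=\OO(L_1^2\kappa^2)$. Then $n=\OO((nL_1\kappa)^{2/3})$, and Theorem~\ref{thm:main} gives the stated bound.

\emph{Comparison with \eqref{eq:peng}.} Since $G(\theta,0)=(0,\sqrt\beta A\theta)$,
\[
\frac{\norm{A^{-1}}}{\sqrt\beta}\le\norm{G^{-1}}\le\frac{\cond(Q)}{\lambda_{\min}(G)} .
\]
Also $\norm{G_t(\theta,0)}^2=\beta\norm{A_t\theta}^2$ and $\norm{G_t(0,\omega)}^2\ge\beta\norm{A_t^\top\omega}^2$. As $\Sigma$ is block diagonal, this gives $L_G^2\ge\beta L^2$. Finally, $\mathcal H=\beta\sigma^2$. Hence $\mathcal K\ge L^2\norm{A^{-1}}^2$ and $\mathcal V\ge\sigma^2\norm{A^{-1}}^2$. \qed

\section{PROOF OF THEOREM \ref{thm:traj}}\label{app:traj}

If $B>d$, the direct solution costs $\OO(nd)=\OO(nB)$ units. So assume $B\le d$. The parameters satisfy $\eta\ge1$ and $\tau=N\eta=1/(\eta\lambda)=\OO(n+\sqrt{n\kappa})$. By \eqref{eq:fourier}, $\re x^*A_0x\ge0$, so $P=(\lambda I+A_0)^{-1}$ has norm at most $1/\lambda$. Since $\lambda\kappa\le1/48$, we also have $\norm{(\lambda I+A)^{-1}}\le2\kappa$. Define
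\[
w=\eta+2\eta^2,\qquad\tn{(x,y)}^2=\norm x^2+w\norm y^2,\qquad Z(h)=\big(Ph,\ (m_jc_j^*Ph)_{j\in[N]}\big).
\]
The map $Z$ is linear.

\begin{lemma}\label{lem:inner}
We have $\tn{Z(h)}\le3\norm h/\lambda$. One inner step of Algorithm~\ref{alg:saga} satisfies
\[
\EX\tn{(x^+,y^+)-Z(h)}^2\le\Big(1-\frac1{3\tau}\Big)\tn{(x,y)-Z(h)}^2 .
\]
\end{lemma}

\begin{proof}
Let $v=Ph$. By \eqref{eq:fourier}, $\sum_j|m_jc_j^*v|^2\le2N\re v^*A_0v$. Also $2Nw\le6N\eta^2=6/\lambda$. Hence
\[
\tn{Z(h)}^2\le\frac6\lambda\re v^*(\lambda I+A_0)v=\frac6\lambda\re v^*h\le\frac{6\norm h^2}{\lambda^2}.
\]

For every $j$ the step is an affine map that fixes $Z(h)$, so for the second claim we may take $h=0$. The definition of $s=y_j^+-y_j$ is equivalent to $c_j^*\tilde x=y_j^+/m_j+2\eta s$. We have $\re(1/m_j)\ge1/2$ and $2\re(\overline{y_j^+}s)=|y_j^+|^2-|y_j|^2+|s|^2$. Therefore
\[
2\eta\re(\overline{y_j^+}c_j^*\tilde x)\ge w|y_j^+|^2-2\eta^2|y_j|^2+2\eta^2|s|^2 .
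\]
Since $\norm{c_j}^2\le2$, we also have $\norm{x^+}^2\le\norm{\tilde x}^2-2\eta\re(\bar sc_j^*\tilde x)+2\eta^2|s|^2$. Combining the two inequalities,
\[
\norm{x^+}^2+w|y_j^+|^2\le\norm{\tilde x}^2+2\eta\re(\overline{y_j}c_j^*\tilde x)+2\eta^2|y_j|^2 .
\]
Add $w\sum_{l\ne j}|y_l|^2$ to both sides and average over $j$. Since
\[
\norm{\tilde x}^2+2\eta\re\mu^*\tilde x\le\norm{\tilde x+\eta\mu}^2=(1-\eta\lambda)^2\norm x^2,
\]
we get
\[
\EX\tn{(x^+,y^+)}^2\le(1-1/\tau)^2\norm x^2+(w-\eta/N)\norm y^2 .
\]
Finally, $\eta/(Nw)=1/(N(1+2\eta))\ge1/(3\tau)$.
\end{proof}

\begin{lemma}\label{lem:wood}
At expected cost $\OO(B\tau\log(n/(\lambda\delta)))$ one can compute a factored matrix $\hat K$ that always satisfies $\norm{\hat K-K}\le\delta$. A product with $\hat K$ costs $\OO(B)$.
\end{lemma}

\begin{proof}
If $B=0$, take $\hat K=0$. Otherwise let $F_1=PU$, $F_2=P^\top V$ and $\Omega=I+V^\top F_1$. The Woodbury identity gives $K=F_1\Omega^{-1}F_2^\top$ and $\Omega^{-1}=I-V^\top(\lambda I+A)^{-1}U$. Thus $\norm{\Omega^{-1}}\le1+4\kappa\le1/\lambda$, $\norm{F_1}\le1/\lambda$ and $\norm{F_2}\le2/\lambda$.

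Put $\delta'=\delta\lambda^4/19$. Each column of $F_1$ or $F_2$ solves a system with matrix $\lambda I+A_0$ or its transpose, and with a right-hand side of norm at most $2$. Since $A_0$ is real, $A_0^\top$ has the form \eqref{eq:fourier} with $\overline{m_j}$ in place of $m_j$. Both system matrices have norm at most $3$. By Lemma~\ref{lem:inner} and Markov's inequality, $\OO(\tau\log(n/(\lambda\delta)))$ inner steps from zero produce a residual of norm at most $\lambda\delta'/\sqrt n$ with probability at least $1/2$. Check the residual at cost $\OO(n)$, and repeat until the check succeeds. This gives $\norm{\hat F_i-F_i}\le\delta'$ for $i=1,2$.

Let $\hat\Omega=I+V^\top\hat F_1$ and $\hat K=\hat F_1\hat\Omega^{-1}\hat F_2^\top$. Then $\norm{\hat\Omega-\Omega}\le2\delta'\le\lambda/2$, so $\norm{\hat\Omega^{-1}}\le2/\lambda$ and $\norm{\hat\Omega^{-1}-\Omega^{-1}}\le4\delta'/\lambda^2$. Replacing the three factors one at a time,
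\[
\norm{\hat K-K}\le\delta'\cdot\frac2\lambda\cdot\frac3\lambda+\frac1\lambda\cdot\frac{4\delta'}{\lambda^2}\cdot\frac3\lambda+\frac{\delta'}{\lambda^2}\le\delta .
\]
Forming and inverting $\hat\Omega$ takes $\OO(B^2d+B^3)$ operations. This is $\OO(Bn)$ units because $B\le d\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
Let $\Delta_i=\theta_i-\ts$, $h_i=b+\lambda\theta_i$ and $h^\star=(\lambda I+A)\ts$. Then $h_i-h^\star=\lambda\Delta_i$ and $\norm{h^\star}\le3D$. Let $(x^i,y^i)$ be the inner state at the start of epoch $i$, and put
\[
u_i=\big(\EX\tn{(x^i,y^i)-Z(h^\star)}^2\big)^{1/2},\qquad v_i=\big(\EX\norm{\Delta_i}^2\big)^{1/2}.
\]
Lemma~\ref{lem:inner} gives $\tn{Z(h_i)-Z(h^\star)}\le3\norm{\Delta_i}$. Applying it over the $\lceil27\tau\rceil$ steps of the epoch, with $\rho=e^{-9/2}$, we obtain
\[
\big(\EX\tn{(x^{i+1},y^{i+1})-Z(h_i)}^2\big)^{1/2}\le\rho(u_i+3v_i).
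\]
Moreover, since $P-K=(\lambda I+A)^{-1}$,
\[
\Delta_{i+1}=(x^{i+1}-Ph_i)+(K-\hat K)h_i+\lambda(\lambda I+A)^{-1}\Delta_i .
\]
Minkowski's inequality now yields
\[
u_{i+1}\le\rho(u_i+3v_i)+3v_i,\qquad v_{i+1}\le\rho(u_i+3v_i)+\delta(3D+v_i)+v_i/24 .
\]
Let $\Psi_i=u_i+12v_i$. Since $13\rho\le1/6$ and $\delta\le1/24$,
\[
\Psi_{i+1}\le\Psi_i/6+4v_i+36\delta D\le\Psi_i/2+36\delta D .
\]
Also $\Psi_0\le9D/\lambda+12D\le12D/\lambda$. Hence $v_M\le2^{-M}D/\lambda+6\delta D\le\sqrt\epsilon$. The Fourier transform costs $\OO(n\log(2n))$ units, the epochs cost $\OO(M\tau)$, and Lemma~\ref{lem:wood} accounts for the rest.
\end{proof}

\section{PROOF OF PROPOSITION \ref{prop:lower}}\label{app:lower}

Let $a=n/\kappa\le1/4$. For $x\in[a,1]$ and $\norm\ts\le D$, take
\[
\phi_{2i-1}=\sqrt x\,e_i,\qquad\phi_{2i}=0,\qquad\phi_t'=\phi_{t+1},\qquad r_t=\phi_t^\top\ts ,
\]
where $e_1,\dots,e_d$ is the standard basis. Then $B=0$, $A=(x/n)I$ and $b=A\ts$. On this family $\lceil n\norm{a_k}^2\rceil=\lceil x/2\rceil=1$ and $\hat K=0$. So Algorithm~\ref{alg:saga}, written in terms of the vectors $y_jc_j$, is oblivious.

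Fix the random coefficients of an oblivious method. Each $g_j$ is a fixed vector times a scalar $s_j$, and these scalars satisfy $s=x(\mathsf Ls+\mathsf U\ts)$ with $\mathsf L$ strictly lower triangular. The output is $\mathsf Ws$. The matrices $\mathsf L,\mathsf U,\mathsf W$ do not depend on $x$ or $\ts$. Thus $\ts-\theta=\mathcal E(x)\ts$, where $\mathcal E(x)=I_d-x\mathsf W(I_T-x\mathsf L)^{-1}\mathsf U$. By Sylvester's identity and $\det(I_T-x\mathsf L)=1$,
\[
\pi(x):=\det\mathcal E(x)=\det(I_T-x\mathsf L-x\mathsf U\mathsf W).
\]
This is a polynomial of degree at most $T$ with $\pi(0)=1$. Apply the accuracy guarantee to $\ts=De_i$ for each $i$, and the AM--GM inequality to the squared singular values of $\mathcal E(x)$. We get
\[
\EX|\pi(x)|^{2/d}\le\frac1d\EX\norm{\mathcal E(x)}_2^2\le\frac\epsilon{D^2}\qquad\text{for all }x\in[a,1].
\]

The map $x(z)=\frac{1+a}2-\frac{1-a}4(z+z^{-1})$ sends the unit circle onto $[a,1]$ and vanishes at $z_0=\frac{1-\sqrt a}{1+\sqrt a}$. The function $z^T\pi(x(z))$ is a polynomial, so its modulus to the power $2/d$ is subharmonic. With $\mathsf P$ the Poisson measure of $z_0$ on the unit circle,
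\[
z_0^{2T/d}\le\int|\pi(x(z))|^{2/d}\,d\mathsf P(z).
\]
Taking expectations and using Jensen's inequality gives $z_0^{2\EX T/d}\le\epsilon/D^2$. Finally, $\log(1/z_0)\le2\sqrt a/(1-a)\le3\sqrt a$, and so
\[
\EX T\ge\frac{d\log(D^2/\epsilon)}{6\sqrt a}=\frac{\sqrt{n\kappa}}{12}\log\frac{D^2}\epsilon .
\]
\qed

\end{document}
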